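# Inertial Acceleration for Strongly Pseudomonotone Potential Operators: The Optimal Randomized Exponent Is 3/5 in the Unconstrained Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much acceleration is possible when a gradient operator is strongly pseudomonotone but need not be monotone. Let $\mathbb A=\nabla f$ be $L$-Lipschitz and $\gamma$-strongly pseudomonotone on a real Hilbert space, and put $\kappa=L/\gamma$. The constants are known, and an oracle returns $f$ and $\mathbb A$. For the unconstrained problem, a randomized inertial scheme reduces a given bound on the distance to the solution by a factor $\varepsilon$ with $O(\kappa^{3/5}\log^3\kappa\,\log(1/\varepsilon))$ expected oracle calls. In infinite dimensions, every randomized algorithm needs $\Omega(\kappa^{3/5})$ calls already for $\varepsilon=1/2$. The optimal exponent therefore lies strictly between Nesterov's exponent $1/2$ and the extragradient exponent $1$. For the variational inequality over an arbitrary closed convex set, a deterministic scheme needs $O(\kappa^{2/3}\log^2\kappa\,\log(1/\varepsilon))$ calls and projections.

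**Keywords:** variational inequality problem; pseudomonotone operator; inertial method; strongly quasiconvex function; oracle complexity

**MSC:** 47J20; 65K15; 90C26; 90C60

## 1. Introduction

Let $\mathbb E$ be a nonempty closed convex subset of a real Hilbert space $\mathbb H$, and let $\mathbb A:\mathbb H\to\mathbb H$. The variational inequality (VI) problem asks for $\breve u\in\mathbb E$ with
$$\langle\mathbb A\breve u,u-\breve u\rangle\ge0\qquad\forall\,u\in\mathbb E.\tag{1}$$

Abubakar, Kumam, ur Rehman and Ibrahim [1] added inertia and variable step sizes to the subgradient extragradient method [2] in order to obtain fast methods for pseudomonotone operators. Their evidence for a speed-up is numerical. The operator they offer as pseudomonotone but not monotone, $(7-\|u\|)u$ on the ball of radius $5$, has two further properties: it is a gradient, and it is strongly pseudomonotone. Its extension $\max\{7-\|u\|,2\}u$ has both properties on all of $\mathbb H$. We study the whole class of such operators.

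Our schemes are built from the inertial step
$$\begin{cases}t=u+\varrho(z-u),\\ u^+=t-\tfrac12\nabla F(t),\\ z^+=z-\lambda\nabla F(t),\end{cases}\tag{2}$$
where $\varrho$ is found by bisection and $F$ is derived from the potential $f$ of $\mathbb A$.

We first recall what is known. Let $\kappa$ be the ratio of the Lipschitz constant to the modulus of strong pseudomonotonicity. To halve the distance to the solution, the projection method needs $O(\kappa^2)$ steps [3], and the usual extragradient estimate gives $O(\kappa)$ (cf. [4]). Without a potential, there are lower bounds of order $\kappa$ even for strongly monotone affine operators [5,6]. For gradients of strongly convex functions, inertia gives the optimal order $\sqrt\kappa$ [7]. Lee, Ryu and Yun [8] extend this acceleration to monotone operators with a suitable decomposition.

Much less is known without monotonicity. Our class contains the gradients of Polyak's strongly quasiconvex functions [9], for which gradient and heavy-ball methods converge linearly [10]. Acceleration is known under quasar-convexity [11], but its cost involves an extra parameter which, in our class, degenerates as $\kappa$ grows. Under the Polyak–Łojasiewicz condition alone, acceleration is impossible [12].

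Can inertia lower the exponent of $\kappa$ for pseudomonotone gradients, and how far? We prove the following bounds on the number of evaluations of $(f,\mathbb A)$ needed for one halving. The upper bounds assume pseudomonotonicity on $\mathbb H$, strong pseudomonotonicity on $\mathbb E$, and known constants.

| Feasible set | Algorithms | Bound | Result |
|---|---|---|---|
| any closed convex $\mathbb E$ | deterministic | $O(\kappa^{2/3}\log^2\kappa)$ | Theorem 1 |
| $\mathbb E=\mathbb H$ | randomized | $O(\kappa^{3/5}\log^3\kappa)$ in expectation | Theorem 2 |
| $\mathbb E=\mathbb H$, $\dim\mathbb H=\infty$ | all, including randomized | $\Omega(\kappa^{3/5})$ | Theorem 3 |

To our knowledge, neither an upper bound $o(\kappa)$ nor a lower bound beyond order $\sqrt\kappa$ was known for this class.

Several ingredients are classical. Inertial steps with a line search go back to Nemirovski [13]; see [11,14] for steps like (2). Normalized gradient steps for quasiconvex functions were analyzed by Nesterov [15]. Projecting a fixed anchor onto two half-spaces is Haugazeau's device (see [16]). Smoothing a maximum of shifted coordinates is a standard route to lower bounds [13,17].

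The new idea in Theorem 2 is to place a distant anchor along a randomly chosen gradient and to pull the iterates towards it. This viscosity-type term uses up the available decrease of $f$ quickly, so that the gradients met by the main iteration are small. The new idea in Theorem 3 is a logarithmic distortion of the classical hard function whose quasiconvexity survives smoothing.

Section 2 collects the tools. Section 3 presents and analyzes the two algorithms, and Section 4 proves the lower bound.

## 2. Preliminaries

We write $P_C$ for the metric projection onto a closed convex set $C$, and $N_C$ for its normal cone. An *oracle call* at $u\in\mathbb H$ returns $f(u)$ and $\mathbb Au=\nabla f(u)$. All constants hidden in $O(\cdot)$ are absolute.

**Definition 1.** *The operator $\mathbb A$ is $\gamma$-strongly pseudomonotone on $C$ if, for all $u,v\in C$,*
$$\langle\mathbb Au,v-u\rangle\ge0\ \Longrightarrow\ \langle\mathbb Av,v-u\rangle\ge\gamma\|v-u\|^2.$$
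*It is pseudomonotone on $C$ if this holds with $\gamma=0$.*

**Lemma 1.** *Let $\mathbb A=\nabla f$ be $L$-Lipschitz and pseudomonotone on $\mathbb H$, and $\gamma$-strongly pseudomonotone on $\mathbb E$. Let $\breve u$ solve (1). Then:*

*(i) $f(v)\le f(u)+\langle\mathbb Au,v-u\rangle+\frac L2\|v-u\|^2$ for $u,v\in\mathbb H$;*

*(ii) if $u,v\in\mathbb H$ and $f(v)\le f(u)$, then $\langle\mathbb Au,v-u\rangle\le0$;*

*(iii) $\langle\mathbb Au,u-\breve u\rangle\ge\gamma\|u-\breve u\|^2$ and $f(u)-f(\breve u)\ge\frac\gamma2\|u-\breve u\|^2$ for $u\in\mathbb E$.*

**Proof.** Part (i) is the descent lemma, valid for every function with an $L$-Lipschitz gradient. If $\langle\mathbb Au,v-u\rangle>0$, the derivative of $f$ along $[u,v]$ is positive at $u$ and nonnegative afterwards, so $f(v)>f(u)$. This proves (ii). The first inequality in (iii) follows from (1) and Definition 1. Integrating it along $[\breve u,u]$ gives the second. □

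We also use the following standard facts about Moreau envelopes.

**Lemma 2.** *Let $h+\frac12\|\cdot\|^2$ be proper, convex and lower semicontinuous, and let $\mu\ge2$. Then the minimum in*
$$F(x)=\min_p\Big\{h(p)+\frac\mu2\|x-p\|^2\Big\}$$
*is attained at a unique point $p$. Moreover, $\nabla F$ is $\mu$-Lipschitz and*
$$\nabla F(x)=\mu(x-p)\in\partial h(p):=\partial\big(h+\tfrac12\|\cdot\|^2\big)(p)-p.$$

**Proof.** The function $G=h+\frac\mu2\|\cdot\|^2$ is $(\mu-1)$-strongly convex, so its conjugate $G^*$ has a $(\mu-1)^{-1}$-Lipschitz gradient [16]. We have $F(x)=\frac\mu2\|x\|^2-G^*(\mu x)$ and $p=\nabla G^*(\mu x)$. The gradient of the convex function $G^*(\mu\,\cdot)$ is Lipschitz with constant $\mu^2/(\mu-1)\le2\mu$, and hence $1/(2\mu)$-cocoercive. Therefore $\nabla F$ is $\mu$-Lipschitz. □

## 3. Accelerated Inertial Schemes for the Variational Inequality Problem

Both algorithms are analyzed under the following conditions.

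**Assumption 1.**

A1. The set $\mathbb E$ is nonempty, closed and convex, and (1) has a solution $\breve u$.

A2. The operator $\mathbb A=\nabla f$ is $L$-Lipschitz and pseudomonotone on $\mathbb H$.

A3. The operator $\mathbb A$ is $\gamma$-strongly pseudomonotone on $\mathbb E$, with $\gamma>0$ and $\kappa=L/\gamma\ge2$.

A4. The numbers $L$, $\gamma$, a point $a\in\mathbb E$ and a bound $R\ge\|a-\breve u\|$ are given.

**Remark 1.** By Lemma 1(iii), the solution is unique and $R=\|\mathbb Aa\|/\gamma$ is always admissible. A *stage* is a computation that returns a point of $\mathbb E$ within $R/2$ of $\breve u$. Running $\lceil\log_2(1/\varepsilon)\rceil$ stages gives accuracy $\varepsilon R$. We describe one stage, and replace $f$ by $f(R\,\cdot)/(LR^2)$ and $\mathbb E$ by $\mathbb E/R$, so that
$$L=1,\qquad R=1,\qquad\gamma=1/\kappa.$$

We now specify step (2). Let $\nabla F$ be $2$-Lipschitz on $\mathbb H$. Let $U$ be an open set containing $u$ such that $F>F(u)$ on the boundary of $U$. Unless stated otherwise, $U=\mathbb H$. Call a point *acceptable* if it lies in $U$ and its $F$-value is at most $F(u)$.

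---

**Inertial step** for $F$ from $(u,z)$, with step size $\lambda>0$ and tolerance $\eta>0$.

If $z$ is acceptable, set $\varrho=1$. Otherwise, bisect $[0,1]$, keeping an interval $[\varrho,\varrho+\delta]$ such that $u+\varrho(z-u)$ is acceptable and $u+(\varrho+\delta)(z-u)$ is not. Stop as soon as $\delta\|z-u\|^2\le\eta$. Define $t$, $u^+$ and $z^+$ by (2).

---

**Lemma 3.** *The step uses $O(\log(2+\|z-u\|^2/\eta))$ evaluations of $F$ and $\nabla F$. The points $t$ and $u^+$ lie in $U$. With $g=\nabla F(t)$,*
$$F(u^+)+\tfrac14\|g\|^2\le F(t)\le F(u),\tag{3}$$
*and for every $v\in\mathbb H$,*
$$\langle g,t-v\rangle\le\eta+\frac{\|z-v\|^2-\|z^+-v\|^2}{2\lambda}+\frac\lambda2\|g\|^2.\tag{4}$$

**Proof.** The evaluation count is that of the bisection. The point $t$ is acceptable, and the descent lemma gives (3). It also gives $F\le F(t)$ on $[t,u^+]$, so this segment does not meet the boundary of $U$.

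Suppose that $z$ is not acceptable. Then $F(t+\delta'(z-u))>F(u)\ge F(t)$ for some $\delta'\in(0,\delta]$: take the rejected endpoint if it lies in $U$, and a boundary point of $U$ otherwise. The descent lemma yields $\langle g,z-u\rangle\ge-\delta\|z-u\|^2\ge-\eta$, and hence $\langle g,z-t\rangle\ge-\eta$. This last inequality is trivial when $t=z$. Expanding $\|z-\lambda g-v\|^2$ now gives (4). □

By (3) and (4), inertial steps work well when little decrease of $F$ remains. The first algorithm arranges this beforehand by normalized gradient steps. In both algorithms, if a vector $\mathbb Ap_k$ to be normalized is zero, then $p_k=\breve u$ and we return it.

---

**Algorithm 1** Deterministic Inertial Scheme for the VI Problem (one stage).

**Initialization:** Set $r=\kappa^{-1/3}$ and $\rho_0=\max\{r,\|\mathbb Aa\|-1\}$.

**Step 1.** For each integer $j\ge0$ with $2^j\le4/r$, start from $p_0=a$ and make $\lceil80/r^2\rceil$ steps
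$$p_{k+1}=P_{\mathbb E}(p_k-2^j\rho_0n_k),\qquad n_k=\mathbb Ap_k/\|\mathbb Ap_k\|.$$
Let $u$ be a point with the least value of $f$ among all these points.

**Step 2.** Define $F(y)=\min_{p\in\mathbb E}\{f(p)+\|y-p\|^2\}$. Starting from $(u,a)$, make $N=\lceil48\kappa^{2/3}\rceil$ inertial steps for $F$ with $\lambda=1/(2r)$ and $\eta=\gamma/32$. Compute values and gradients of $F$ with error at most $\xi=10^{-6}\kappa^{-3}$.

**Step 3.** Return the projection onto $\mathbb E$ of the average of the $N$ points $t$.

---

**Lemma 4.** *The point chosen in Step 1 satisfies $f(u)\le f(\breve u)+r^2/2$.*

**Proof.** Put $b=\mathbb A\breve u$ and $\rho=(\|b\|^2+r^2)^{1/2}$. Since $\|\mathbb Aa-b\|\le1$, we have $\rho_0\le\rho\le\rho_0+3\le4\rho_0/r$. Thus one run has step size $\theta\rho$ with $\theta\in[1/2,1]$. Suppose that $f(p_k)>f(\breve u)+r^2/2$ throughout this run.

By Lemma 1(i), $f\le f(\breve u)+r^2/2$ on the closed ball with center $\breve u-b$ and radius $\rho$. Apply Lemma 1(ii) to $p_k$ and the point $\breve u-b+\rho n_k$. With $e_k=\rho n_k-b$, this gives
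$$\langle\rho n_k,p_k-\breve u\rangle\ge\rho^2-\langle\rho n_k,b\rangle=\tfrac12(\|e_k\|^2+r^2).$$
Consequently,
$$\langle\rho n_k,p_{k+1}-\breve u\rangle\ge\tfrac12r^2-\tfrac12\|p_{k+1}-p_k\|^2+\langle b,p_{k+1}-p_k\rangle.\tag{5}$$
The characterization of the projection gives
$$\|p_{k+1}-\breve u\|^2+2\theta\langle\rho n_k,p_{k+1}-\breve u\rangle\le\|p_k-\breve u\|^2-\|p_{k+1}-p_k\|^2.\tag{6}$$
Let $W_k=\|p_k-\breve u\|^2+2\theta\langle b,p_k-\breve u\rangle$. By (1), $W_k\ge\|p_k-\breve u\|^2$. By (5) and (6), $W_{k+1}\le W_k-r^2/2$.

Finally, $\|e_0\|\le|\rho-\|\mathbb Aa\||+\|\mathbb Aa-b\|\le3$. Hence (6) with $k=0$ gives $W_1\le1+6\sqrt{W_1}$, so $W_1\le38$. After $\lceil80/r^2\rceil$ further decreases, $W_k$ would be negative, a contradiction. □

**Theorem 1.** *Under Assumption 1, for $0<\varepsilon\le1/2$, repeated stages of Algorithm 1 return a point of $\mathbb E$ within $\varepsilon R$ of $\breve u$ after*
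$$O\big(\kappa^{2/3}\log^2\kappa\,\log(1/\varepsilon)\big)$$
*oracle calls and projections onto $\mathbb E$.*

**Proof.** We have $F\le f$ on $\mathbb E$ and $\min F=F(\breve u)=f(\breve u)$. By Lemma 2, $\nabla F$ is $2$-Lipschitz and $\nabla F(y)=2(y-p)\in\mathbb Ap+N_{\mathbb E}(p)$. Lemma 1(iii) gives
$$\langle\nabla F(y),y-\breve u\rangle\ge\gamma\|p-\breve u\|^2+2\|y-p\|^2\ge\frac\gamma2\|y-\breve u\|^2.\tag{7}$$
In particular, $F(y)-F(\breve u)\ge\frac\gamma4\|y-\breve u\|^2$.

Let $g$ denote the computed gradient in a step. With evaluation errors at most $\xi$, the proof of Lemma 3 gives $F(t)\le F(u)+2\xi$ and
$$F(u^+)\le F(t)-\tfrac14\|g\|^2+\tfrac\xi2\|g\|\le F(u)-\tfrac18\|g\|^2+3\xi.$$
It also gives (4) with $\eta$ increased by $2\xi/\delta+\xi\|z-u\|$, where $1/\delta\le\max\{1,2\|z-u\|^2/\eta\}$.

Since $3N\xi\le r^2/2$, Lemma 4 implies $\sum\|g\|^2\le8r^2$, and all points $u,t$ have $F$-value at most $F(\breve u)+r^2$. These points therefore lie within $2\sqrt\kappa$ of $\breve u$. Also $\|z-a\|\le\sqrt{2N}$, so $\|z-u\|\le13\sqrt\kappa$. By the choice of $\xi$,
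$$2\xi/\delta+\xi\|z-u\|+\xi\|t-\breve u\|\le\gamma/32.$$
The last term on the left accounts for replacing $g$ by $\nabla F(t)$. Summing (4) with $v=\breve u$ and using (7), we obtain
$$\frac\gamma{2N}\sum\|t-\breve u\|^2\le\frac\gamma{16}+\frac1N\Big(\frac1{2\lambda}+4\lambda r^2\Big)=\frac\gamma{16}+\frac{3r}N\le\frac\gamma8.$$
Thus the output is within $1/2$ of $\breve u$.

It remains to count the calls. The function $f+\|y-\cdot\|^2$ is $1$-strongly convex with a $3$-Lipschitz gradient. Its minimizer on $\mathbb E$ is within $1+2\|y-\breve u\|$ of $a$. Hence $k$ projected gradient steps of size $1/3$ from $a$ give $F(y)$ and $\nabla F(y)$ with error $O((2/3)^k(1+\|y-\breve u\|)^2)$. Each evaluation of $F$ therefore costs $O(\log\kappa)$ calls and projections, and each inertial step uses $O(\log\kappa)$ evaluations. Step 1 costs $O(\kappa^{2/3}\log\kappa)$. Remark 1 completes the proof. □

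### The Optimal Exponent for the Unconstrained Problem

In this subsection $\mathbb E=\mathbb H$, so $\mathbb A\breve u=0$. By decreasing $\gamma$ by a factor of at most $32$, we may assume that
$$\kappa=s^5,\qquad\gamma=s^{-5},\qquad s\ge2\text{ an integer}.$$

The second algorithm keeps a fixed anchor $o$, a level $\ell$ and a half-space
$$T(c)=\{v\in\mathbb H:\langle o-c,v-c\rangle\le0\}$$
satisfying
$$\{f\le\ell\}\subset T(c),\quad 0\le\ell-f(\breve u)\le1,\quad\|o-c\|\ge s^{3/2},\quad\|o-\breve u\|\le\tfrac32s^{3/2}.\tag{8}$$
Whenever the main iteration has lowered $f$ by $\gamma$, the following procedure moves the half-space away from $o$ by a definite amount. The half-space always contains $\breve u$, and the random choice of $o$ leaves it little room to move. This limits the total decrease made by the main iteration, and hence, by (3), the size of its gradients.

---

**Procedure 1** Advancing the Half-Space.

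**Initialization:** The input is $o,c,\ell$ and a point $w$ with $f(w)\le\ell-\gamma$. Set
$$q(y)=\|y-o\|^2-\|c-o\|^2,\qquad U=\{q>0\},$$
$$J=2\lceil\log_2(5\kappa^2)\rceil,\qquad m=6Js^2,\qquad\theta=\gamma^2/10.$$

**Step 1.** Set $F=f+\theta q$, $V=\ell-F(w)$ and $(u,z)=(w,c)$.

**Step 2.** Make up to $m$ inertial steps for $F$ in $U$, with $\lambda=m/(16J)$ and $\eta=V/(8J)$. After each step:

(a) if $F(u^+)\le\ell-2V$, set $w:=u^+$ and go to Step 1;

(b) otherwise, if $\theta q(t)\le V/J$, set $w:=t$ and $\theta:=2\theta$, and go to Step 1.

**Step 3.** When $m$ steps have been completed without a restart, let $t_1,\dots,t_m$ be their inertial points. Construct
$$T'=\Big\{v\in\mathbb H:\sum_{k=1}^m\langle\mathbb At_k,v-t_k\rangle\le0\Big\}.$$
Return $c'=P_{T(c)\cap T'}(o)$ and a point $u'$ minimizing $f$ among $t_1,\dots,t_m$.

---

The variables $u,z$ in this procedure are local to it. The projection in Step 3 has a closed form and needs no oracle call.

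---

**Algorithm 2** Randomized Inertial Scheme with an Anchor (one stage).

**Step 1.** Choose $k$ uniformly from $\{0,\dots,s^3-1\}$. Compute $p_k$ from
$$p_0=a,\qquad p_{i+1}=p_i-s^{-3/2}n_i,\qquad n_i=\mathbb Ap_i/\|\mathbb Ap_i\|.$$
Set $o=p_k+s^{3/2}n_k$, $c=u=p_k$, $\ell=f(p_k)$ and $z=a$.

**Step 2.** Compute an inertial step for $f$ from $(u,z)$ with $\lambda=s^2/10$ and $\eta=\gamma/8$.

(a) If $f(u^+)>\ell-\gamma$, *record* $t$ and set $(u,z):=(u^+,z^+)$.

(b) Otherwise, call Procedure 1 with $w=u^+$, and set $(c,u,\ell):=(c',u',f(u'))$. Leave $z$ unchanged.

**Step 3.** If Procedure 1 has been called $30s$ times in this attempt, discard the attempt and go to Step 1. If $N=88s^3$ points have been recorded, return their average. Otherwise, go to Step 2.

---

The next lemma is the main part of the analysis.

**Lemma 5.** *Suppose that (8) holds. Then Procedure 1 stops after $O(s^2\log^3\kappa)$ oracle calls. Its output satisfies (8) with $c'$ and $\ell'=f(u')$, and*
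$$\|o-c'\|^2>\|o-c\|^2+\frac1{5s}.\tag{9}$$

**Proof.** Put $d=\|o-c\|$. The open set $\{f<\ell\}$ lies in $T(c)$, so it misses the closed ball with center $o$ and radius $d$. Therefore the input $w$ lies in $U$, and
$$F=f\ge\ell\quad\text{on the boundary of }U.\tag{10}$$
By Lemma 1(iii) and (8), every point $y$ with $f(y)\le\ell$ satisfies
$$\|y-\breve u\|^2\le2\kappa,\qquad q(y)\le\big(\sqrt2s^{5/2}+\tfrac32s^{3/2}\big)^2\le5\kappa.\tag{11}$$
Thus initially $V\ge\gamma/2$.

Call a passage through Steps 1 and 2 a *run*. If a run starts with $w\in U$, $V>0$ and $\theta\le1/2$, then $\nabla F$ is $2$-Lipschitz and Lemma 3 applies, by (10). All points $u,t$ of such a run satisfy $f\le F\le\ell-V$, and in particular $V\le1$. The first run starts in this way, and Claim II shows that the later ones do too.

**Claim I:** *At any step where (a) does not occur, the gradients computed so far in the run satisfy $\sum\|g\|^2\le4V$, and*
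$$q(t)\ge\tfrac45d\sqrt V.\tag{12}$$

The first assertion follows from (3), since $F$ has decreased by less than $V$. Let $y$ be the boundary point of $U$ nearest to $t$, and put $\Delta=\|t-y\|=\|t-o\|-d$. By (10) and the descent lemma,
$$V\le F(y)-F(t)\le2\sqrt V\Delta+\Delta^2.$$
Hence $\Delta\ge(\sqrt2-1)\sqrt V$. Since $q(t)\ge2d\Delta$, (12) follows.

**Claim II:** *There are at most $J+1$ runs. Each starts with $w\in U$, $\theta\le1/2$ and $V\ge\gamma/4$.*

Both kinds of restart keep $w$ in $U$. At a restart of type (b), (12) gives
$$\theta\le\frac V{Jq(t)}\le\frac5{4Jd}\le\frac14.$$
So $\theta$ never exceeds $1/2$, and there are at most $\log_2(5\kappa^2)\le J/2$ such restarts. Each replaces $V$ by
$$\ell-F(t)-\theta q(t)\ge(1-1/J)V,$$
where $F$ and $\theta$ have their old values. Each restart of type (a) at least doubles $V$. Since $(1-1/J)^{J/2}\ge1/2$, after $j$ restarts of type (a) we have $2^j\gamma/4\le V\le1$. Thus $j\le\log_2(4\kappa)\le J/2$.

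**Claim III:** *The output satisfies (8) and (9).*

We have $\ell'<\ell$. By Lemma 1(ii), the set $\{f\le\ell'\}$, which contains $\breve u$, lies in $T(c)\cap T'$. This intersection lies in $T(c')$ by the characterization of the projection. It therefore suffices to prove (9).

Suppose that $q(c')\le1/(5s)$. Since $c'\in T(c)$, we have $\|c'-c\|^2\le q(c')\le1/(5s)$. In the last run, (12) and Claim II give $q(t_k)\ge2/(5s)$. Moreover, $\theta q(t_k)>V/J$, because (b) did not occur. Using $c'\in T'$ and the convexity of $q$, we obtain
$$\frac1m\sum_{k=1}^m\langle\nabla F(t_k),t_k-c'\rangle\ge\frac\theta m\sum_{k=1}^m\big(q(t_k)-q(c')\big)\ge\frac\theta{2m}\sum_{k=1}^mq(t_k)>\frac V{2J}.$$
On the other hand, the run began with $z=c$. By (4) and Claim I, the same average is at most
$$\eta+\frac{\|c-c'\|^2}{2\lambda m}+\frac{2\lambda V}m\le\frac V{8J}+\frac{2\gamma}{45J}+\frac V{8J}<\frac V{2J},$$
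where we used $\gamma\le4V$. This contradiction proves the claim.

Finally, before each step we have $\|z-c\|\le2\lambda\sqrt m$ by Claim I, and $\|c-\breve u\|\le\|o-\breve u\|$ because $\breve u\in T(c)$. With (11) and $V\ge\gamma/4$, this bounds $\|z-u\|^2/\eta$ by a fixed power of $\kappa$. Each of the at most $(J+1)m$ steps therefore costs $O(\log\kappa)$ oracle calls. □

**Theorem 2.** *Let Assumption 1 hold with $\mathbb E=\mathbb H$, and let $0<\varepsilon\le1/2$. With probability one, repeated stages of Algorithm 2 return a point within $\varepsilon R$ of $\breve u$. The expected number of oracle calls is*
$$O\big(\kappa^{3/5}\log^3\kappa\,\log(1/\varepsilon)\big).$$

**Proof.** We consider one stage and prove three claims.

**Claim I:** *Every attempt satisfies (8) throughout and costs $O(s^3\log^3\kappa)$ calls.*

Put $\sigma_i=\langle n_i,p_i-\breve u\rangle$, which is nonnegative by Lemma 1(iii). We have
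$$\|p_{i+1}-\breve u\|^2=\|p_i-\breve u\|^2-2s^{-3/2}\sigma_i+s^{-3}.$$
Hence, for $0\le k<s^3$,
$$\|p_k-\breve u\|^2\le2,\qquad\frac1{s^3}\sum_{i<s^3}\sigma_i\le s^{-3/2}.\tag{13}$$
Together with Lemma 1(i) and (ii), the first inequality gives (8) after Step 1. Lemma 5 preserves (8) and bounds the cost of the at most $30s$ calls of Procedure 1.

These calls divide the recorded steps into at most $30s$ groups. Each group starts with $f(u)=\ell$ and lowers $f$ by less than $\gamma$. By (3),
$$\sum_{t\text{ recorded}}\|\mathbb At\|^2\le120s\gamma=120s^{-4}.\tag{14}$$
With (11), this bounds $\|z-u\|$ by a fixed power of $\kappa$. Thus each of the at most $N+30s$ inertial steps in Step 2 costs $O(\log\kappa)$ calls.

**Claim II:** *An attempt is discarded with probability at most $1/2$.*

By (13) and Markov's inequality, $\sigma_k\le2s^{-3/2}$ with probability at least $1/2$. In that event,
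$$\|o-\breve u\|^2=s^3+2s^{3/2}\sigma_k+\|p_k-\breve u\|^2\le s^3+6.$$
Since $\breve u\in T(c)$, we always have $\|o-c\|\le\|o-\breve u\|$. Initially $\|o-c\|^2=s^3$. By (9), fewer than $30s$ calls of Procedure 1 are possible.

**Claim III:** *Every returned point is within $1/2$ of $\breve u$.*

The point $z$ changes only at recorded steps, so (4) with $v=\breve u$ telescopes over these steps. Lemma 1(iii) and (14) give
$$\frac\gamma N\sum_{t\text{ recorded}}\|t-\breve u\|^2\le\frac\gamma8+\frac{5s^{-2}+6s^{-2}}{88s^3}=\frac\gamma4.$$
The claim follows by convexity of the squared norm.

The expected number of attempts is at most two. Remark 1 completes the proof. □

**Remark 2.** Theorem 2 also applies to a constrained problem when $\mathbb A$ is $\gamma$-strongly pseudomonotone on $\mathbb H$ and $\mathbb A\breve u=0$, for instance when $\breve u$ is interior to $\mathbb E$. Solve the unconstrained problem and project the output onto $\mathbb E$.

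## 4. A Worst-Case Example

We now show that the exponent in Theorem 2 cannot be lowered. An algorithm may choose its queries and its output anywhere in $\mathbb H$, as measurable functions of a random seed and all earlier answers.

**Example 1.** Let $s\ge2$ be an integer, $N=s^3$ and $\beta=1/(20s^5)$. Let $e_1,\dots,e_N$ be orthonormal, and write $x_i=\langle x,e_i\rangle$. Define
$$\omega(\xi)=\begin{cases}\xi,&\xi\ge0,\\ s^2\ln(1+\xi/s^2),&s-s^2\le\xi\le0,\\ s(\xi+s^2-s)-s^2\ln s,&\xi\le s-s^2.\end{cases}$$
Set
$$\phi_i(x)=\frac\beta2\|x\|^2-x_i,\qquad h_i=\omega\circ\phi_i-i,\qquad h=\max_{i\le N}h_i,$$
$$f(x)=\min_p\{h(p)+2\|x-p\|^2\}.$$
Let $f^{(k)}$ be defined in the same way from $h^{(k)}=\max_{i\le k}h_i$. It depends only on $e_1,\dots,e_k$.

The function $\omega$ is concave and continuously differentiable, with $1\le\omega'\le s$. Almost everywhere,
$$\omega''\ge-(\omega')^2/s^2\ge-1.$$
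In particular, $\exp(\omega/s^2)$ is convex. Moreover,
$$\|\nabla\phi_i\|^2=1+2\beta\phi_i.\tag{15}$$
Since $\omega$ is affine on $[0,\infty)$, it follows that $h_i+\frac12\|\cdot\|^2$ is convex. By Lemma 2, $\nabla f$ is $4$-Lipschitz. If $p$ is the minimizing point for $x$ and $v=\nabla f(x)$, then
$$x=p+\frac v4,\qquad f(x)=h(p)+\frac{\|v\|^2}8,\qquad v\in\operatorname{conv}\{\nabla h_i(p):h_i(p)=h(p)\}.\tag{16}$$
We call the indices in (16) *active* at $p$.

**Lemma 6.** *For all $x,x'\in\mathbb H$,*
$$f(x')\le f(x)\ \Longrightarrow\ \langle\nabla f(x),x-x'\rangle\ge\frac\beta4\|x-x'\|^2.\tag{17}$$
*Consequently, $\nabla f$ is $(\beta/4)$-strongly pseudomonotone on $\mathbb H$, and we may take $\kappa=320s^5$.*

**Proof.** Let $(p,v)$ and $(p',v')$ correspond to $x$ and $x'$ in (16), and put $D=(\|v'\|^2-\|v\|^2)/8$. If $f(x')\le f(x)$, then $h(p)-h(p')\ge D$. Also,
$$\langle v,x-x'\rangle=\langle v,p-p'\rangle-D+\tfrac18\|v-v'\|^2.\tag{18}$$
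Fix an index $i$ active at $p$, and put $\xi=\phi_i(p)$ and $\xi'=\phi_i(p')$. Then $\omega(\xi)-\omega(\xi')\ge D$. We claim that
$$\omega'(\xi)(\xi-\xi')\ge D-\tfrac1{16}\|v-v'\|^2.\tag{19}$$

*Case 1: $\|v\|,\|v'\|\le s$.* Here $|D|\le s^2/8$ and $|D|\le s\|v-v'\|/4$. Convexity of $\exp(\omega/s^2)$ gives
$$\omega'(\xi)(\xi-\xi')\ge s^2\big(1-e^{-D/s^2}\big)\ge D-D^2/s^2,$$
which implies (19).

*Case 2: $\max\{\|v\|,\|v'\|\}>s$.* If $\|v\|>s$, some active gradient $\nabla h_j(p)$ has norm greater than $s$. By (15), this forces $\phi_j(p)>(s^2-1)/(2\beta)\ge N$, and so $h(p)\ge0$. Likewise, $\|v'\|>s$ implies $h(p')\ge0$.

If $D\le0$, the first of these alternatives applies. If $D>0$, the second applies and $h(p)\ge h(p')+D\ge D$. In both situations $h(p)\ge\max\{0,D\}$. Hence $\xi\ge\max\{0,D\}$ and $\omega'(\xi)=1$. If $\xi'\ge0$, then $\xi-\xi'=\omega(\xi)-\omega(\xi')\ge D$. If $\xi'<0$, then $\xi-\xi'>\xi\ge D$. This proves (19).

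Now
$$\langle\nabla h_i(p),p-p'\rangle=\omega'(\xi)\Big(\xi-\xi'+\frac\beta2\|p-p'\|^2\Big).$$
Take the convex combination in (16), and use (18), (19) and $\omega'\ge1$. This gives
$$\langle v,x-x'\rangle\ge\frac\beta2\|p-p'\|^2+\frac1{16}\|v-v'\|^2\ge\frac\beta4\|x-x'\|^2,$$
which is (17).

Finally, let $x\ne x'$ and $\langle\nabla f(x'),x-x'\rangle\ge0$. Then (17), with the points exchanged, excludes $f(x)\le f(x')$. So (17) applies as written and gives strong pseudomonotonicity. □

**Lemma 7.** *If $|x_i|\le1/10$ for $k\le i\le N$, then $f$ and $f^{(k)}$ have the same value and gradient at $x$.*

**Proof.** Let $p$ be the minimizing point for $f^{(k)}(x)$. By (16) for $f^{(k)}$, there are weights $0\le w_i\le\omega'(\phi_i(p))$ such that
$$p=\frac{4x+\sum_{i\le k}w_ie_i}{4+\beta\sum_{i\le k}w_i}.$$
Thus $|p_i|\le1/10$ for $i>k$, and $p_k\le1/10+w_k/4$. Since $w_k\le s$,
$$\phi_k(p)\ge-1/10-s/4\ge-3s^2/20.$$
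Therefore $w_k\le\omega'(\phi_k(p))\le20/17<6/5$, and so $p_k\le2/5$. For $i>k$ we obtain $\phi_i(p)-\phi_k(p)\le1/2$. Concavity of $\omega$ now gives
$$h_i(p)\le h_k(p)+\tfrac35-1<h_k(p).$$
Hence $h(p)=h^{(k)}(p)$. Since $h\ge h^{(k)}$ everywhere, $p$ is also the minimizing point for $f(x)$, and (16) gives the assertion. □

**Lemma 8.** *The function $f$ has a unique minimizer $\breve u$. It lies in the span of $e_1,\dots,e_N$, and $19s^2\le\breve u_i\le21s^2$ for every $i$.*

**Proof.** The function $h$ is coercive and has closed convex sublevel sets, so it has a minimizer $\breve u$. This point also minimizes $f$, uniquely by Lemma 6. The condition $0\in\partial h(\breve u)$ says that $\beta\breve u$ is a convex combination of the vectors $e_i$ with $i$ active. The coordinates of $\breve u$ therefore have mean $1/(\beta N)=20s^2$, and a largest coordinate has an active index $i$.

At the point $20s^2\sum_je_j$, every $\phi_j$ equals $-10s^2$, so $h(\breve u)\le-9N$. Hence $\omega(\phi_j(\breve u))\le-8N$ for all $j$, and every $\phi_j(\breve u)$ lies in the interval where $\omega$ has slope $s$. From $h_j(\breve u)\le h_i(\breve u)$ we get $s(\breve u_i-\breve u_j)\le j-i\le N$. Thus any two coordinates differ by at most $s^2$. □

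**Theorem 3.** *Let $\mathbb E=\mathbb H$ be infinite-dimensional. Fix $a\in\mathbb H$ and $L,\gamma,R>0$ with $\kappa=L/\gamma\ge10240$. For every randomized algorithm making at most $\kappa^{3/5}/250$ oracle calls, there is a problem satisfying Assumption 1 on which its output is farther than $R/2$ from $\breve u$ with probability at least $9/10$.*

**Proof.** Let $s=\lfloor(\kappa/320)^{1/5}\rfloor\ge2$. Since $s\ge\frac23(\kappa/320)^{1/5}$, we have $N/2=s^3/2\ge\kappa^{3/5}/250$. By translating and scaling, we may take $a=0$, $L=4$ and $R=21s^2\sqrt N$. By Lemmas 6 and 8, Example 1 then satisfies Assumption 1 for every choice of the orthonormal vectors.

Pad the algorithm so that it makes exactly $K=\lfloor N/2\rfloor$ queries $x^1,\dots,x^K$, and call its output $x^{K+1}$. Consider a simulated run in which the $k$th query is answered using $f^{(k)}$. In this run, $x^k$ depends only on the seed and $e_1,\dots,e_{k-1}$.

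We choose the nonrandom vectors $e_k$ successively. Given $e_1,\dots,e_{k-1}$, take an infinite orthonormal sequence orthogonal to them. It converges weakly to zero. By dominated convergence, some member $e_k$ of it satisfies
$$\mathbb P\Big(\max_{j\le\min\{k,K+1\}}|\langle x^j,e_k\rangle|>\frac1{10}\Big)\le\frac1{10N}.$$
With probability at least $9/10$, we therefore have $|x^j_i|\le1/10$ for all $j\le K+1$ and $j\le i\le N$. In this event, Lemma 7 shows inductively that the simulated run is the actual run on $f$. Lemma 8 then gives
$$\|x^{K+1}-\breve u\|\ge\sqrt{N-K}\,\Big(19s^2-\frac1{10}\Big)>13s^2\sqrt N>\frac R2.\qquad\square$$

**Remark 3.** Stopping an algorithm after $\kappa^{3/5}/250$ calls shows that any algorithm which halves the distance bound almost surely needs $\Omega(\kappa^{3/5})$ calls in expectation. Theorems 2 and 3 therefore match, up to powers of $\log\kappa$, whenever $\kappa^{-C}\le\varepsilon\le1/2$ for a fixed $C$.

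**Remark 4.** Condition (17) is the first-order characterization of strong quasiconvexity due to Vladimirov, Nesterov and Chekanov (see [10]). It implies strong pseudomonotonicity of the gradient, as in Lemma 6, and Example 1 satisfies it. Hence $3/5$ is also the optimal randomized exponent for the unconstrained minimization of smooth strongly quasiconvex functions in infinite dimensions.

## 5. Conclusions

For Lipschitz, strongly pseudomonotone gradient operators on a Hilbert space, inertial schemes improve the extragradient complexity by a power of the condition number. In the unconstrained infinite-dimensional problem, the optimal randomized exponent is $3/5$, so the exponent $1/2$ of convex optimization is unattainable. For deterministic algorithms, and for arbitrary closed convex feasible sets, our results place the optimal exponent between $3/5$ and $2/3$ but do not determine it. The lower bound concerns a single halving, and we do not claim that the product with $\log(1/\varepsilon)$ is optimal as $\varepsilon\to0$ with $\kappa$ fixed.
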